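\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Cad}{C_{\mathrm{ad}}}
\newcommand{\ML}{\widetilde\xi^{\mathrm{ML}}_{\mathbf N}}
\DeclareMathOperator{\OO}{O}
\DeclareMathOperator{\oo}{o}
\DeclareMathOperator{\Cost}{Cost}

\title{A Short Error Analysis of Adaptive Multilevel\\ Stochastic Approximation for the Value-at-Risk}
\author{Claude}
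\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{.8\linewidth}
\small
{\bf Abstract.}
Cr\'epey, Frikha, Louzi and Spence showed that adaptive multilevel stochastic approximation computes the value-at-risk of a nested loss to accuracy $\varepsilon$ at cost $\OO(\varepsilon^{-2}|\ln\varepsilon|^{5/2})$.
We give a short, self-contained proof of this complexity and of their main mean square error bound, the latter in all three of their frameworks and for all of their step sizes.
The proof applies one elementary recursion lemma three times.
It needs fewer assumptions and saves a logarithm under Gaussian concentration.
We also show that a further complexity claim of theirs, for finite moments and slowly saturated refinement, does not hold in general.
\medskip

\noindent
{\bf Keywords.} value-at-risk; stochastic approximation; multilevel Monte Carlo; adaptive sampling; Chung's lemma

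\noindent
{\bf MSC.} Primary 62L20, 65C05; secondary 91G60
\end{minipage}
\end{center}

\section{Introduction}

The value-at-risk (VaR) of a portfolio is a quantile of its future loss.
For many portfolios, this loss is a conditional expectation with no closed form, so that each of its samples has to be replaced by an inner Monte Carlo (MC) average.
Small inner samples bias the quantile, and large ones are expensive.

Building on Rockafellar and Uryasev \cite{RU00}, Bardou et al.~\cite{BFP09} compute the VaR by stochastic approximation (SA).
Barrera et al.~\cite{Bar19} treat nested losses.
Cr\'epey et al.~\cite{CFL} combine this nested scheme with the multilevel SA of Frikha \cite{Fri16}, which lowers the cost of an accuracy $\varepsilon$ from $\OO(\varepsilon^{-3})$ to $\OO(\varepsilon^{-5/2})$; see \cite{CFLP} for central limit theorems.
The remaining gap to $\varepsilon^{-2}$ is due to the indicator function in the update.
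For loss probabilities, a remedy is to draw more inner samples only near the discontinuity (Broadie et al.~\cite{BDM11}, Giles and Haji-Ali \cite{GH19}, Haji-Ali et al.~\cite{HST22}).
Cr\'epey, Frikha, Louzi and Spence \cite{CFLS} carry this remedy over to SA.
Their main result \cite[Theorem~5.4]{CFLS} is an $L^2(\PP)$-control for the resulting adaptive multilevel scheme (adMLSA), from which they derive the complexity $\OO(\varepsilon^{-2}|\ln\varepsilon|^{5/2})$ \cite[Theorem~5.10]{CFLS}.

Their proof, the only one known to us, has two long parts.
The first bounds the fourth moment of the iterates through four successive Lyapunov estimates, following Gadat and Panloup \cite{GP23} and Costa and Gadat \cite{CG21}, each estimate being carried out in two step size regimes.
The second unrolls the linearized dynamics and bounds the six terms of the resulting multilevel expansion.
Both rely on lemmas from \cite{CFL,CFLP}.
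\medskip

In this article, we replace these two parts by three one-step inequalities.
The first concerns the single Lyapunov function $x^4\exp(\mu|x|+\tau\arctan|x|)$.
Since this function dominates $x^4$, Young's inequality absorbs the lower order terms, and no induction on moments is needed.
The other two concern the mean of an iterate and the second moment of a fine-minus-coarse difference.
They suffice because the levels are independent.
In \cite{CFLS}, independence is applied to the martingale terms only.
Applying it to whole levels removes the expansion.
It also removes the assumed convergence rate of the densities \cite[Assumption~2.10]{CFLS}, as the errors on the slopes now add up in squares.
All three inequalities are solved by one lemma, which covers both step size regimes at once.

The tools are classical.
The recursion lemma is a variant of Chung's \cite{Chu54}; see Jiang et al.~\cite{JLMQ24} for general versions.
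The splitting into bias and variance is that of multilevel MC (Giles \cite{Gil08}), and we compare slopes by Landau's interpolation argument \cite{Lan14}.
Lyapunov functions that are polynomial near the target and exponential far from it appear in \cite{GP23,CG21} and, in piecewise form, in Zhang et al.~\cite{ZHCX25}.
A mean recursion for quantile SA is used, for instance, by Li et al.~\cite{LLW26}.
Our estimates on the refinement strategy condense those of \cite{GH19,HST22,CFLS}, and we prove them in full.
The algorithm and its tuning are those of \cite{CFLS}.
\medskip

Section~\ref{sec:sa} sets up the problem and Section~\ref{sec:refine} describes the refinement.
Section~\ref{sec:nested} studies a single recursion.
Section~\ref{sec:ml} states the main theorem and the complexity, and compares them with \cite{CFLS}.
The proofs are in Appendices~\ref{apx:aux}--\ref{apx:cost}.
Appendix~\ref{apx:counter}, on which nothing else depends, gives a counterexample to \cite[Theorem~5.10(i)]{CFLS} for small saturation exponents.

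\section{Stochastic Approximation Approach}
\label{sec:sa}

Let $Y$ and $Z$ be independent random vectors, with $\varphi(Y,Z)\in L^2(\PP)$ for some real function $\varphi$.
A \emph{scenario} consists of $Y$ and of i.i.d.~copies $(Z^i)_{i\geq1}$ of $Z$, independent of $Y$.
Let $\mathcal H=\{1,\frac12,\frac13,\dots\}$ and $\overline{\mathcal H}=\mathcal H\cup\{0\}$.
A scenario determines the loss and its nested approximations,
\[
X^0=\E[\varphi(Y,Z)|Y],\qquad X^h=h\sum_{i=1}^{1/h}\varphi(Y,Z^i),\quad h\in\mathcal H.
\]
Fix $\alpha\in(0,1)$.
We write $F_{X^h}$ for the cdf of $X^h$ and $\xi^h_\star$ for its $\alpha$-quantile.
The VaR is $\xi^0_\star$.
The following part of \cite[Assumption~2.3]{CFLS} is in force throughout.

\begin{assumption}\label{asp:model}\
\begin{enumerate}[(i)]
\item $F_{X^h}(\xi^0_\star)=\alpha+\OO(h)$ as $\mathcal H\ni h\downarrow0$.
\item The $X^h$ have densities $f_{X^h}$ that are bounded and Lipschitz, uniformly in $h\in\overline{\mathcal H}$.
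\item On each compact set, these densities are bounded away from $0$, uniformly in $h\in\overline{\mathcal H}$.
\end{enumerate}
\end{assumption}

The quantile $\xi^h_\star$ minimizes $V_h(\xi)=\xi+\frac1{1-\alpha}\E[(X^h-\xi)^+]$, and
\[
V_h'(\xi)=\frac{F_{X^h}(\xi)-\alpha}{1-\alpha}=\E[H(\xi,X^h)],
\quad\text{where}\quad
H(\xi,x)=1-\frac{\mathbf 1_{x\geq\xi}}{1-\alpha}.
\]
We set $k_\alpha=1\vee\frac\alpha{1-\alpha}$ and $\underline k_\alpha=1\wedge\frac\alpha{1-\alpha}$.
Thus $|H|\leq k_\alpha$, and $\underline k_\alpha$ is the smaller of the two limits $|V_h'(\pm\infty)|$.

The notation $a\lesssim b$ means $a\leq Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.
The constants $C$, whose values we do not track, depend only on the model and on the fixed parameters of the algorithm.
In particular, they do not depend on $h$, $\xi$, the levels, the iteration numbers or the accuracy.

As $\E|X^h|\leq\E|\varphi(Y,Z)|$, the laws of the $X^h$ are tight and the $\xi^h_\star$ are bounded.
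Assumptions~\ref{asp:model}(iii) and (i) then give
\begin{equation}\label{eq:weak}
|\xi^h_\star-\xi^0_\star|\lesssim|F_{X^h}(\xi^h_\star)-F_{X^h}(\xi^0_\star)|\lesssim h.
\end{equation}

\section{Adaptive Refinement Strategy}
\label{sec:refine}

Fix $h_0\in\mathcal H$, an integer $M\geq2$, $\Cad,\gamma_1>0$, $r\in(1,2]$ and $\theta,\beta,\delta\in(0,1]$.
Define
\[
\gamma_n=\gamma_1n^{-\beta},\qquad u_n=\gamma_1n^{-\delta},\qquad
h_t=h_0M^{-t}\quad(t\geq0),\qquad
\bar h_\ell=h_{\ell+\lceil\theta\ell\rceil}\asymp h_\ell^{1+\theta}.
\]
For $h<h'$ in $\overline{\mathcal H}$, let $G_h^{h'}=(X^{h'}-X^h)/\sqrt{h'}$.
We work throughout in one of the three frameworks of \cite[Theorem~5.4]{CFLS}.

\begin{assumption}\label{asp:frame}
One of the following holds.
\begin{enumerate}[(a)]
\item For some $p_\star>2$, $\varphi(Y,Z)-X^0\in L^{p_\star}(\PP)$. Moreover, $r<2$ and $\theta\leq\frac{p_\star-2}{p_\star+2}$.
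\item For some $\mathfrak g>0$, $\E[\e^{u(\varphi(Y,Z)-X^0)}|Y]\leq\e^{\mathfrak gu^2}$ a.s., for all $u\in\mathbb R$. We set $\upsilon=\frac1{4\mathfrak g}$.
\item For some $\upsilon>0$, $\sup_{h<h'}\E[\exp(\upsilon|G_h^{h'}|^2)]<\infty$. Moreover, $\sup_{h\in\mathcal H}\E[K^h|G_0^h|]<\infty$, where $K^h$ is the Lipschitz constant of the conditional cdf of $X^0$ given $G_0^h$.
\end{enumerate}
In (b) and (c), we also require $\upsilon\Cad^2h_0^{2/r-1}\geq2$, and we set $\delta=\beta$.
\end{assumption}

The last requirement is the lower bound on $h_0$ of \cite{CFLS}, written in a form that remains meaningful at $r=2$.

At level $\ell\geq0$ and iteration $n\geq1$, the refinement thresholds are
\[
\psi^{\ell,k}_n=\omega^{\ell,k}_nh_{\theta\ell(r-1)+k}^{1/r},
\quad\text{with saturation factor}\quad
\omega^{\ell,k}_n=
\begin{cases}
u_n^{-1/p_\star}&\text{in (a),}\\
\ln^{1/2}\big(n^{\beta/2}h_{\ell+k}^{-(1+\theta)/2}\big)&\text{in (b), (c).}
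\end{cases}
\]
Given $\xi\in\mathbb R$, the refinement amount $\eta^\ell_n(\xi)$ is the least integer $k\in[0,\theta\ell)$ such that
\[
|X^{h_{\ell+k}}-\xi|\geq\Cad\psi^{\ell,k}_n,
\]
and it equals $\lceil\theta\ell\rceil$ if there is none.
Two quantities govern the error:
\[
b^\ell_n=h_\ell^{1+\theta}u_n\mathbf 1_{\ell\geq1}
\quad\text{and}\quad
\epsilon_\ell=h_\ell^{(1+\theta)\sigma},
\quad\text{where}\quad
\sigma=\begin{cases}\frac{p_\star}{2(p_\star+1)}&\text{in (a),}\\ \frac12&\text{in (b), (c).}\end{cases}
\]
The next lemma, proved in Appendix~\ref{apx:conv}, contains all that we need about the refinement.

\begin{lemma}\label{lmm:refine}
For all $\ell\geq0$, $n\geq1$ and $\xi\in\mathbb R$, writing $\eta=\eta^\ell_n(\xi)$,
\begin{enumerate}[\rm(i)]
\item $\PP\big(H(\xi,X^{h_{\ell+\eta}})\neq H(\xi,X^{\bar h_\ell})\big)\lesssim b^\ell_n$;
\item $\PP\big(H(\xi,X^{\bar h_\ell})\neq H(\xi,X^0)\big)\lesssim\epsilon_\ell$;
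\item $\E[h_{\ell+\eta}^{-1}]\lesssim h_\ell^{-1}n^{\delta/p_\star}$ in {\rm(a)}, and $\E[h_{\ell+\eta}^{-1}]\lesssim h_\ell^{-1}(1+\ell+\ln n)^{1/2}$ in {\rm(b)} and {\rm(c)}.
\end{enumerate}
\end{lemma}

\section{Adaptive Nested Stochastic Approximation Algorithm}
\label{sec:nested}

Take a sequence of i.i.d.~scenarios, and denote by $X^h_n$ the losses built on the $n$th one.
Starting from an initialization $\widetilde\xi^{h_\ell}_0$ independent of this sequence, the adaptive nested scheme is
\begin{equation}\label{eq:nested}
\widetilde\xi^{h_\ell}_n=\widetilde\xi^{h_\ell}_{n-1}-\gamma_nH^\ell_n,
\qquad
H^\ell_n=H\big(\widetilde\xi^{h_\ell}_{n-1},X_n^{h_{\ell+\eta}}\big),
\end{equation}
where $\eta=\eta^\ell_n(\widetilde\xi^{h_\ell}_{n-1})$ is computed on the $n$th scenario.
Its statistical error is
\[
x^\ell_n=\widetilde\xi^{h_\ell}_n-\xi^{\bar h_\ell}_\star.
\]

\begin{assumption}\label{asp:step}
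For some $\mu>0$, $\E[|\widetilde\xi^{h_\ell}_0|^4\exp(\mu|\widetilde\xi^{h_\ell}_0|)]$ is bounded over all the initializations in use.
If $\beta=1$, then $\lambda_\star\gamma_1>1$, where
\[
\lambda_\star=\Big(\inf_{h\in\overline{\mathcal H}}V_h''(\xi^h_\star)\Big)\wedge\frac{\mu\underline k_\alpha}4>0.
\]
\end{assumption}

\begin{remark}\label{rmk:step}
The hypotheses of \cite[Theorem~5.4]{CFLS} imply Assumption~\ref{asp:step}.
They include the above moment bound with $\mu=4k_\alpha\sup_{\ell\geq1}\|V_{h_\ell}''\|_\infty$ and, if $\beta=1$, the condition $\bar\lambda_2\gamma_1>2$, where
\[
\bar\lambda_2=\inf_{h\in\overline{\mathcal H}}\Big\{\frac34V_h''(\xi^h_\star)\wedge2\|V_h''\|_\infty m_h^2\Big\},
\qquad
m_h=\frac{V_h''(\xi^h_\star)^2}{2[V_h'']_{\rm Lip}}.
\]
Integrating $V_h''(\xi^h_\star\pm t)\geq(V_h''(\xi^h_\star)-[V_h'']_{\rm Lip}t)^+$ over $t>0$ gives $m_h\leq\underline k_\alpha\leq1$.
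The choice $h=h_1$ then gives $\bar\lambda_2\leq\mu\underline k_\alpha/2$.
Hence $\lambda_\star\geq\bar\lambda_2/2$.
\end{remark}

The following controls are proved in Appendix~\ref{apx:conv}.

\begin{proposition}\label{prp:nested}
Under Assumption~\ref{asp:step}, for all $\ell\geq0$ and $n\geq1$,
\begin{enumerate}[\rm(i)]
\item $\E[(x^\ell_{n-1})^4]\vee\E[(x^\ell_n)^4]\lesssim\gamma_n^2+(b^\ell_n)^4$;
\item $|\E[x^\ell_n]|\lesssim\gamma_n+b^\ell_n$.
\end{enumerate}
\end{proposition}

\section{Adaptive Multilevel Stochastic Approximation Algorithm}
\label{sec:ml}

Given $L\geq1$ and positive integers $\mathbf N=(N_0,\dots,N_L)$, the adMLSA estimator is
\[
\ML=\widetilde\xi^{h_0}_{N_0}+\sum_{\ell=1}^L\big(\widetilde\xi^{h_\ell}_{N_\ell}-\widetilde\xi^{h_{\ell-1}}_{N_\ell}\big).
\]
Its $L+1$ summands are simulated independently.
Within a level $\ell\geq1$, the two recursions \eqref{eq:nested} use the same scenarios, which are independent of the pair of initializations, and each refines them around its own iterate.
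We set $\Delta^\ell_n=x^\ell_n-x^{\ell-1}_n$ for this coupled pair, and $\Delta^0_n=x^0_n$ at level $0$.

\subsection{Convergence Analysis}

The next two results are proved in Appendix~\ref{apx:main}.

\begin{proposition}\label{prp:pair}
Under Assumption~\ref{asp:step}, for all $\ell,n\geq1$,
\[
\E[(\Delta^\ell_n)^2]\lesssim(b^\ell_n)^2+\gamma_n^{3/2}+\gamma_n\epsilon_\ell.
\]
\end{proposition}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asp:model}, \ref{asp:frame} and~\ref{asp:step} hold, and let $\widetilde\gamma^\ell_n=\gamma_n\vee b^\ell_n$.
There is a constant $C$ such that, for all $L\geq1$ and all $\mathbf N$,
\begin{equation}\label{eq:main}
\E\big[(\ML-\xi^{\bar h_L}_\star)^2\big]
\leq C\bigg(\gamma_{N_0}+\Big(\sum_{\ell=1}^L\widetilde\gamma^\ell_{N_\ell}\Big)^2+\sum_{\ell=1}^L\gamma_{N_\ell}^{3/2}+\sum_{\ell=1}^L\gamma_{N_\ell}\epsilon_\ell\bigg).
\end{equation}
\end{theorem}

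\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem~5.4]{CFLS}.
Its hypotheses are weaker, by Remark~\ref{rmk:step}.
The bound stated there has $\gamma_{N_\ell}(\widetilde\gamma^\ell_{N_\ell})^{1/2}\geq\gamma_{N_\ell}^{3/2}$ in the third term and, in framework (b), an extra factor $|\ln h_\ell|^{(1+\theta)/2}\gtrsim1$ in the fourth.
It is otherwise the same.
\end{remark}

\subsection{Complexity Analysis}

The cost is the expected number of draws of $Y$ and $Z$.
Let $s=(1+\theta)\sigma$.
Let $d=\delta/p_\star$ in (a), and $d=0$ in (b) and (c).
Set
\[
A=\frac{1+s}{1+\beta+d},\qquad B=\frac{\beta-(1+d)s}{1+\beta+d}.
\]
Given any constants $c_1,c_2>0$ and a small accuracy $\varepsilon>0$, choose
\begin{equation}\label{eq:tuning}
L=\bigg\lceil\frac{\ln(c_1h_0/\varepsilon)}{(1+\theta)\ln M}\bigg\rceil,\qquad
S=\sum_{\ell=0}^Lh_\ell^{-B},\qquad
\bar N=\Big(\frac S{\varepsilon^2}\Big)^{1/\beta},\qquad
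N_\ell=\lceil c_2\bar Nh_\ell^A\rceil.
\end{equation}
The following result is proved in Appendix~\ref{apx:cost}.

\begin{theorem}\label{thm:cost}
Under the hypotheses of Theorem~\ref{thm:main}, the choice \eqref{eq:tuning} gives, as $\varepsilon\downarrow0$,
\[
\E\big[(\ML-\xi^0_\star)^2\big]^{1/2}\lesssim\varepsilon+\bar N^{-\delta}.
\]
This error is $\OO(\varepsilon)$ whenever $\delta\geq\beta/2$, hence always in {\rm(b)} and {\rm(c)}.
With $\Lambda=1$ in {\rm(a)} and $\Lambda=|\ln\varepsilon|^{1/2}$ in {\rm(b)} and {\rm(c)},
\begin{equation}\label{eq:cost}
\Cost\lesssim\Lambda\,\varepsilon^{-\frac{2(1+d)}\beta}\times
\begin{cases}
1&\text{if $B<0$,}\\
|\ln\varepsilon|^{\frac{1+\beta+d}\beta}&\text{if $B=0$,}\\
\varepsilon^{-\frac{\beta-(1+d)s}{\beta(1+\theta)}}&\text{if $B>0$.}
\end{cases}
\end{equation}
In particular, in {\rm(b)} and {\rm(c)} with $\beta=\theta=1$, an error $\OO(\varepsilon)$ is reached at cost $\OO(\varepsilon^{-2}|\ln\varepsilon|^{5/2})$.
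\end{theorem}

\begin{remark}\
\begin{enumerate}[(i)]
\item In (a) and (c), \eqref{eq:tuning} is the tuning of \cite[Theorem~5.10]{CFLS}, and \eqref{eq:cost} implies the cost bounds stated there.
In (b), with $h_0<1$, the iteration amounts of \cite{CFLS} exceed ours, up to constants, by factors between $1$ and $|\ln\varepsilon|^{(1+\theta)/(2\beta)}$.
This can only lower the right-hand side of \eqref{eq:main}, and multiplying \eqref{eq:cost} by the latter factor gives the cost bounds of \cite{CFLS}.

\item In (a), the choice $\beta=1$, $\delta=\frac12$, $\theta=\frac{p_\star-2}{p_\star+2}$ gives an error $\OO(\varepsilon)$ at cost $\OO\big(\varepsilon^{-2-\frac{9p_\star+8}{4p_\star(p_\star+1)}}\big)$.
A smaller exponent is announced in \cite[Theorem~5.10(i)]{CFLS}, which asserts an error $\OO(\varepsilon)$ for every $\delta$ and lets $\delta\downarrow0$.
We do not recover this assertion.
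It does not follow from the $L^2(\PP)$-control of \cite{CFLS} either, since that control also contains $(\widetilde\gamma^1_{N_1})^2\gtrsim\bar N^{-2\delta}$.
The next result, proved in Appendix~\ref{apx:counter}, shows that it is false in general.
\end{enumerate}
\end{remark}

\begin{proposition}\label{prp:counter}
For each $p_\star>2$, there is a model in framework {\rm(a)}, satisfying \cite[Assumptions~2.3 and~2.10]{CFLS}, with the following property.
If the initializations are zero, Assumption~\ref{asp:step} holds and $\delta\leq\beta/5$, then \eqref{eq:tuning} gives $\varepsilon^{-1}|\E[\ML]-\xi^0_\star|\to\infty$ as $\varepsilon\downarrow0$.
\end{proposition}

Table~\ref{tbl} sets the two analyses side by side.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
&Cr\'epey et al.~\cite{CFLS}&This article\\
\midrule
Fourth moment&four Lyapunov estimates&one\\
Multilevel error&six-term expansion&bias and variance\\
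Cases $\beta<1$ and $\beta=1$&treated separately&treated together\\
Assumed rate for $f_{X^h}-f_{X^0}$&$\OO(h^{1/4+\delta_0})$, $\delta_0>0$&none\\
Best cost in (b)&$\OO(\varepsilon^{-2}|\ln\varepsilon|^{7/2})$&$\OO(\varepsilon^{-2}|\ln\varepsilon|^{5/2})$\\
Best cost in (c)&$\OO(\varepsilon^{-2}|\ln\varepsilon|^{5/2})$&$\OO(\varepsilon^{-2}|\ln\varepsilon|^{5/2})$\\
\bottomrule
\end{tabular}
\caption{Two analyses of adMLSA.}
\label{tbl}
\end{table}

\section{Conclusion}

The error of adMLSA can be analyzed like that of a multilevel MC estimator, through the mean and the variance of each level.
Once a fourth moment is available, both obey scalar recursions.
The refinement enters this analysis only through the two disagreement probabilities of Lemma~\ref{lmm:refine}(i)--(ii).
Theorem~\ref{thm:main} therefore holds for any other inner sampling rule that satisfies these two bounds.

\appendix

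\section{Auxiliary Result}
\label{apx:aux}

\begin{lemma}\label{lmm:chung}
Let $q,\lambda,C_0>0$, with $\lambda\gamma_1>1$ if $\beta=1$.
Let $(w_n)_{n\geq1}$ be positive, with $n^qw_n$ non-decreasing.
Let $(y_n)_{n\geq0}$ be non-negative, with $y_0\leq C_0w_1$ and
\[
y_n\leq\big(1-q\lambda\gamma_n+C_0\gamma_n(\gamma_n+u_n)\big)y_{n-1}+C_0\gamma_nw_n,\qquad n\geq1.
\]
Then $y_{n-1}\vee y_n\leq Cw_n$ for all $n\geq1$, where $C$ depends only on $q,\lambda,C_0,\gamma_1,\beta,\delta$.
\end{lemma}

\begin{proof}
Put $w_0=w_1$ and $z_n=y_n/w_n$.
For $n\geq2$, $w_{n-1}/w_n\leq(1-\frac1n)^{-q}\leq2^q$.
Hence $z_n\leq\chi_nz_{n-1}+C_0\gamma_n$ for $n\geq1$, where $\chi_n\geq0$ depends only on the listed parameters and
\[
\chi_n=1-q\Big(\lambda\gamma_n-\frac1n\Big)+\oo(\gamma_n).
\]
Since $\lim_n1/(n\gamma_n)<\lambda$, there are $c>0$ and $n_0$ such that $\chi_n\leq1-c\gamma_n$ for $n>n_0$.
For these $n$, $z_n\leq z_{n-1}\vee(C_0/c)$.
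The terms $z_0,\dots,z_{n_0}$ are bounded by iterating from $z_0\leq C_0$.
Thus $(z_n)$ is bounded, and finally $y_{n-1}\leq2^qz_{n-1}w_n$.
\end{proof}

From now on, we fix $\lambda\in(0,\lambda_\star)$, with $\lambda\gamma_1>1$ if $\beta=1$.
In each application of the lemma, $w_n$ is a non-negative combination of powers $n^{-t}$ with $t\leq q$, $w_1\gtrsim1$ and $y_0\lesssim1$.
The resulting constants are therefore uniform in the level.

\section{Proofs of the Convergence Results}
\label{apx:conv}

\begin{proof}[Proof of Lemma~\ref{lmm:refine}]
We first check that, for $t>0$ and uniformly in $h<h'$,
\begin{equation}\label{eq:tail}
\PP(|G_h^{h'}|\geq t)\lesssim t^{-p_\star}\ \text{ in (a)},\qquad
\PP(|G_h^{h'}|\geq t)\lesssim\e^{-\upsilon t^2}\ \text{ in (b), (c)}.
\end{equation}
Given $Y$, the variables $\zeta_i=\varphi(Y,Z^i)-X^0$ are i.i.d.~and centered, and $G_h^{h'}=\sum_iv_i\zeta_i$ with deterministic weights such that $\sum_iv_i^2=1-h/h'\leq1$.
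In (a), we use the Marcinkiewicz--Zygmund inequality \cite[Section~10.3]{CT97}: $\E|\sum_iU_i|^p\leq C_p\E[(\sum_iU_i^2)^{p/2}]$ for independent centered $U_i$ and $p\geq2$.
Applied given $Y$, and followed by Jensen's inequality, it yields $\E|G_h^{h'}|^{p_\star}\lesssim\E|\zeta_1|^{p_\star}$.
In (b), $\E[\exp(uG_h^{h'})|Y]\leq\e^{\mathfrak gu^2}$, so that $\PP(|G_h^{h'}|\geq t\,|\,Y)\leq2\e^{-\upsilon t^2}$ by Chernoff's bound.
In (a) and (c), Markov's inequality concludes.

Below, we repeatedly use that $H(\xi,x)\neq H(\xi,x')$ implies $|x-\xi|\leq|x-x'|$.
\medskip

\noindent(i)
On the event in question, $\eta=k$ for some $k<\theta\ell$, and $|X^{h_{\ell+k}}-X^{\bar h_\ell}|\geq\Cad\psi^{\ell,k}_n$.
Its probability is thus at most $\sum_{0\leq k<\theta\ell}\PP(|G_{\bar h_\ell}^{h_{\ell+k}}|\geq t_k)$, where
\[
t_k=\Cad\psi^{\ell,k}_nh_{\ell+k}^{-1/2}
=\Cad h_0^{\frac1r-\frac12}\,\omega^{\ell,k}_n\,M^{\frac{(1-\theta)\ell}2+(\frac1r-\frac12)(\theta\ell-k)}.
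\]
The sum is empty if $\ell=0$.
In (a), by \eqref{eq:tail} and $r<2$, it is $\lesssim u_nM^{-p_\star(1-\theta)\ell/2}$, and the constraint on $\theta$ reads $p_\star(1-\theta)/2\geq1+\theta$.
In (b) and (c), $\upsilon t_k^2\geq2(\omega^{\ell,k}_n)^2$, so that the sum is $\lesssim\sum_kn^{-\beta}h_{\ell+k}^{1+\theta}\lesssim b^\ell_n$.
\medskip

\noindent(ii)
Let $h=\bar h_\ell$.
It suffices to show that $P:=\PP(|X^0-\xi|\leq\sqrt h\,|G_0^h|)\lesssim h^\sigma$.
In (a),
\[
P\leq\PP(|X^0-\xi|\leq h^\sigma)+\PP(|G_0^h|\geq h^{\sigma-1/2})\lesssim h^\sigma+h^{p_\star(1/2-\sigma)}=2h^\sigma.
\]
In (b), we condition on $Y$, as in \cite[Proposition~2.2]{GH19}.
Since $X^0$ is a function of $Y$ and has a bounded density, $P\leq2\E[\e^{-\upsilon(X^0-\xi)^2/h}]\lesssim\sqrt h$.
In (c), conditioning on $G_0^h$ gives $P\leq2\sqrt h\,\E[K^h|G_0^h|]$.
\medskip

\noindent(iii)
For $k<\theta\ell$, $\PP(\eta=k+1)\leq\PP(|X^{h_{\ell+k}}-\xi|<\Cad\psi^{\ell,k}_n)\lesssim\psi^{\ell,k}_n$.
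Hence
\[
\E[h_{\ell+\eta}^{-1}]\lesssim h_\ell^{-1}+\sum_{0\leq k<\theta\ell}h_{\ell+k}^{-1}\psi^{\ell,k}_n
\lesssim h_\ell^{-1}\Big(1+\sum_{0\leq k<\theta\ell}\omega^{\ell,k}_nM^{-(1-\frac1r)(\theta\ell-k)}\Big).
\]
The claim follows from $r>1$ and the definition of $\omega^{\ell,k}_n$.
\end{proof}

Let $\mathcal F_n$ be generated by the initializations and the first $n$ scenarios of the level under study.
Put $g_\ell(x)=V_{\bar h_\ell}'(\xi^{\bar h_\ell}_\star+x)$ and $a_\ell=g_\ell'(0)$.
Then $g_\ell$ is increasing, $g_\ell(0)=0$ and $\lambda_\star\leq a_\ell\lesssim1$.
The $n$th scenario being independent of $\mathcal F_{n-1}$, Lemma~\ref{lmm:refine}(i) and Assumption~\ref{asp:model}(ii) give
\begin{equation}\label{eq:drift}
\big|\E[H^\ell_n|\mathcal F_{n-1}]-g_\ell(x^\ell_{n-1})\big|\lesssim b^\ell_n,
\qquad
|g_\ell(x)-a_\ell x|\lesssim x^2,\quad x\in\mathbb R.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prp:nested}]
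We drop the superscript $\ell$.
\medskip

\noindent(i)
\emph{Step~1. The Lyapunov function.}
\newline
Fix $\lambda'\in(\lambda,\lambda_\star)$.
There are $0<\rho_0<\rho_1$, independent of $\ell$, such that
\[
|g_\ell(x)|\geq\lambda'|x|\ \text{ if }|x|\leq\rho_0,
\qquad
\mu|g_\ell(x)|\geq4\lambda'\ \text{ if }|x|\geq\rho_1.
\]
The first inequality follows from \eqref{eq:drift}, and the second from tightness and $\mu\underline k_\alpha>4\lambda'$.
In between, $|g_\ell(x)|\geq\lambda'\rho_0$ by monotonicity.
Define the $\mathcal C^2$ function
\[
W(x)=x^4\exp(\mu|x|+\tau\arctan|x|),\qquad\tau=4(1+\rho_1^2)/\rho_0.
\]
For $x\neq0$,
\begin{equation}\label{eq:lyap}
W'(x)g_\ell(x)=\Big(\frac4{|x|}+\frac\tau{1+x^2}+\mu\Big)|g_\ell(x)|\,W(x)\geq4\lambda'W(x),
\end{equation}
because each of the three terms in the bracket suffices on one of the three ranges of $|x|$.
At $x=0$, both $W'g_\ell$ and $W$ vanish.
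\medskip

\noindent
\emph{Step~2. The recursion.}
\newline
The function $t\mapsto\mu t+\tau\arctan t$ has bounded first and second derivatives.
Distinguishing $|x|\leq1$ from $|x|>1$, we get
\[
|W'(x)|\lesssim|x|^3+W(x),\qquad
\sup_{|y|\leq k_\alpha\gamma_n}|W''(x+y)|\lesssim\gamma_n^2+x^2+W(x).
\]
Write $x=x_{n-1}$.
As $|H_n|\leq k_\alpha$, Taylor's formula, \eqref{eq:drift} and \eqref{eq:lyap} give
\[
\E[W(x_n)|\mathcal F_{n-1}]\leq(1-4\lambda'\gamma_n)W(x)+C\gamma_nb_n\big(|x|^3+W(x)\big)+C\gamma_n^2\big(\gamma_n^2+x^2+W(x)\big).
\]
By Young's inequality and $x^4\leq W(x)$,
\[
C(b_n|x|^3+\gamma_nx^2)\leq4(\lambda'-\lambda)W(x)+C'(b_n^4+\gamma_n^2).
\]
Since $b_n\leq u_n$, it follows that
\[
\E[W(x_n)]\leq\big(1-4\lambda\gamma_n+C\gamma_n(\gamma_n+u_n)\big)\E[W(x_{n-1})]+C\gamma_n(\gamma_n^2+b_n^4).
\]
Assumption~\ref{asp:step} gives $\E[W(x_0)]\lesssim1$.
Lemma~\ref{lmm:chung} with $q=4$ proves (i).
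\medskip

\noindent(ii)
By (i), $\E[x_{n-1}^2]\lesssim\gamma_n+b_n$.
Taking expectations in \eqref{eq:nested} and using \eqref{eq:drift},
\[
|\E[x_n]|\leq|1-a_\ell\gamma_n|\,|\E[x_{n-1}]|+C\gamma_n(\gamma_n+b_n).
\]
As $|1-t|\leq1-t+t^2$, Lemma~\ref{lmm:chung} with $q=1$ proves (ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{apx:main}

\begin{proof}[Proof of Proposition~\ref{prp:pair}]
Write $\Delta_n=\Delta^\ell_n$, $b_n=b^\ell_n$ and $w_n=b_n^2+\gamma_n^{3/2}+\gamma_n\epsilon_\ell$.
For $j\in\{\ell-1,\ell\}$, we have $b^j_n\lesssim b_n$ and $b^j_n+\bar h_j+\epsilon_j\lesssim\epsilon_\ell\leq1$.
\medskip

\noindent
\emph{Step~1. The drift.}
\newline
By Lemma~\ref{lmm:refine}(ii), \eqref{eq:weak} and the boundedness of $V_0''$, both $g_\ell$ and $g_{\ell-1}$ are uniformly within $C\epsilon_\ell$ of $V_0'(\xi^0_\star+\cdot)$.
Thus \eqref{eq:drift} gives $|a_\ell-a_{\ell-1}|\,x\lesssim\epsilon_\ell+x^2$ for all $x>0$.
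Taking $x=\epsilon_\ell^{1/2}$, we get $|a_\ell-a_{\ell-1}|\lesssim\epsilon_\ell^{1/2}$.
By \eqref{eq:drift} again,
\[
\E[H^\ell_n-H^{\ell-1}_n|\mathcal F_{n-1}]=a_\ell\Delta_{n-1}+R_n,
\qquad
|R_n|\lesssim b_n+(x^\ell_{n-1})^2+(x^{\ell-1}_{n-1})^2+\epsilon_\ell^{1/2}|x^{\ell-1}_{n-1}|.
\]
Proposition~\ref{prp:nested}(i) yields $\E[R_n^2]\lesssim b_n^2+\gamma_n^2+b_n^4+\epsilon_\ell(\gamma_n+b_n^2)\lesssim w_n$.
\medskip

\noindent
\emph{Step~2. The noise.}
\newline
We compare both updates with $H(\xi^0_\star,X^0_n)$.
For $j\in\{\ell-1,\ell\}$, condition on $\mathcal F_{n-1}$ and use Lemma~\ref{lmm:refine}(i)--(ii) and the boundedness of $f_{X^0}$.
This gives
\[
\PP\big(H^j_n\neq H(\xi^0_\star,X^0_n)\big)\lesssim b^j_n+\epsilon_j+\E|\widetilde\xi^{h_j}_{n-1}-\xi^0_\star|\lesssim\epsilon_\ell+\gamma_n^{1/2},
\]
where the last step uses Proposition~\ref{prp:nested}(i) and \eqref{eq:weak}.
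As $H$ is bounded, we obtain $\gamma_n\E[(H^\ell_n-H^{\ell-1}_n)^2]\lesssim w_n$.
\medskip

\noindent
\emph{Step~3. The recursion.}
\newline
Square the identity $\Delta_n=\Delta_{n-1}-\gamma_n(H^\ell_n-H^{\ell-1}_n)$ and take expectations.
Using the inequality $2|\Delta_{n-1}R_n|\leq2(\lambda_\star-\lambda)\Delta_{n-1}^2+CR_n^2$, we get
\begin{align*}
\E[\Delta_n^2]&=(1-2a_\ell\gamma_n)\E[\Delta_{n-1}^2]-2\gamma_n\E[\Delta_{n-1}R_n]+\gamma_n^2\E[(H^\ell_n-H^{\ell-1}_n)^2]\\
&\leq(1-2\lambda\gamma_n)\E[\Delta_{n-1}^2]+C\gamma_nw_n.
\end{align*}
Lemma~\ref{lmm:chung} with $q=2$ concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The quantiles telescope, so that $\ML-\xi^{\bar h_L}_\star=\sum_{\ell=0}^L\Delta^\ell_{N_\ell}$.
The summands being independent,
\[
\E\big[(\ML-\xi^{\bar h_L}_\star)^2\big]\leq\Big(\sum_{\ell=0}^L|\E[\Delta^\ell_{N_\ell}]|\Big)^2+\sum_{\ell=0}^L\E[(\Delta^\ell_{N_\ell})^2].
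\]
As $b^0_n=0$, Proposition~\ref{prp:nested}(i) gives $\E[(\Delta^0_{N_0})^2]\lesssim\gamma_{N_0}$, which covers level $0$ in both sums.
For $\ell\geq1$, Proposition~\ref{prp:nested}(ii) gives $|\E[\Delta^\ell_{N_\ell}]|\lesssim\widetilde\gamma^\ell_{N_\ell}$, and Proposition~\ref{prp:pair} bounds the second moments.
Since $\sum_{\ell=1}^L(b^\ell_{N_\ell})^2\leq(\sum_{\ell=1}^L\widetilde\gamma^\ell_{N_\ell})^2$, we obtain \eqref{eq:main}.
\end{proof}

\section{Proof of the Complexity Result}
\label{apx:cost}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
The exponents satisfy $\beta A=s+B\leq1$ and $(1+d)A=1-B$.
The choice of $L$ gives $h_L^{1+\theta}\asymp\varepsilon$.
Hence $1\lesssim S\lesssim h_L^{-1}\lesssim\varepsilon^{-1}$, and $\epsilon_\ell\gtrsim\varepsilon^{1/2}$ for $\ell\leq L$.
\medskip

\noindent
\emph{Step~1. Error.}
\newline
By \eqref{eq:weak}, $|\xi^{\bar h_L}_\star-\xi^0_\star|\lesssim\varepsilon$.
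By \eqref{eq:tuning}, $\gamma_{N_\ell}\epsilon_\ell\lesssim\varepsilon^2h_\ell^{-B}/S$.
Therefore
\begin{equation}\label{eq:sums}
\sum_{\ell=0}^L\gamma_{N_\ell}\epsilon_\ell\lesssim\varepsilon^2,\qquad
\gamma_{N_0}\lesssim\varepsilon^2,\qquad
\sum_{\ell=0}^L\gamma_{N_\ell}\lesssim\varepsilon^{3/2},\qquad
\sum_{\ell=0}^L\gamma_{N_\ell}^{3/2}\lesssim\varepsilon^{9/4}.
\end{equation}
Moreover, $\beta A\leq1$ gives $b^\ell_{N_\ell}\lesssim h_\ell^{1+\theta}N_\ell^{-(\delta\wedge\beta)}\lesssim h_\ell^\theta\bar N^{-(\delta\wedge\beta)}$.
As $\bar N^{-\beta}\lesssim\varepsilon^2$, we get $\sum_\ell b^\ell_{N_\ell}\lesssim\bar N^{-\delta}+\varepsilon^2$, and $\bar N^{-\delta}\lesssim\varepsilon$ if $\delta\geq\beta/2$.
Theorem~\ref{thm:main} now gives the error bound.
\medskip

\noindent
\emph{Step~2. Cost.}
\newline
We apply Lemma~\ref{lmm:refine}(iii) at each iteration, conditionally on the past.
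Since $L+\ln N_\ell\lesssim|\ln\varepsilon|$,
\[
\Cost\lesssim\Lambda\sum_{\ell=0}^L\frac{N_\ell^{1+d}}{h_\ell}
\lesssim\Lambda\big(h_L^{-1}+\bar N^{1+d}S\big)
\lesssim\Lambda\,\varepsilon^{-\frac{2(1+d)}\beta}S^{\frac{1+\beta+d}\beta}.
\]
The geometric sum $S$ is of order $1$, $|\ln\varepsilon|$ or $\varepsilon^{-B/(1+\theta)}$ according as $B<0$, $B=0$ or $B>0$.
This is \eqref{eq:cost}.
In (b) and (c) with $\beta=\theta=1$, we have $s=1$ and $d=B=0$, whence the last claim.
\end{proof}

\section{A Counterexample under Slow Saturation}
\label{apx:counter}

\begin{proof}[Proof of Proposition~\ref{prp:counter}]
Let $p=p_\star+1$ and $\nu=\delta p/p_\star$, so that $\delta<\nu<\beta/3$.
\medskip

\noindent
\emph{Step~1. The model.}
\newline
Take independent $U\sim\mathcal N(0,1)$, $Z\sim\mathcal N(1,1)$ and $T$ with $\PP(T>t)=t^{-p}$ for $t\geq1$.
Let $Y=(U,T)$ and $\varphi(Y,Z)=U+TZ\in L^{p_\star}(\PP)$.
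Then $X^h=U+T\bar Z^h$, where $\bar Z^h$ is the mean of $Z^1,\dots,Z^{1/h}$.
Given $T$, $X^h\sim\mathcal N(T,1+hT^2)$, which yields Assumption~\ref{asp:model}(ii)--(iii).
As $\E[T^2]<\infty$, differentiation under the expectation shows that $F_{X^h}-F_{X^0}$ and $f_{X^h}$ are $\mathcal C^1$ functions of $h\in[0,1]$ with values in $L^1(\mathbb R)\cap\mathcal C_b(\mathbb R)$.
Thus \cite[Assumptions~2.3 and~2.10]{CFLS} hold.

Each $G_h^{h'}$ is $T$ times an independent centered Gaussian variable of variance at most $1$, so \eqref{eq:tail} holds with $t^{-p}$.
The proofs of Lemma~\ref{lmm:refine}(i) and Proposition~\ref{prp:nested} then apply with $\nu$ in place of $\delta$ in $b^\ell_n$:
\begin{equation}\label{eq:dom}
|\E[x^\ell_n]|\lesssim\gamma_n+h_\ell^{1+\theta}n^{-\nu}\mathbf 1_{\ell\geq1},
\qquad
\E[(x^\ell_{n-1})^2]\lesssim\gamma_n+n^{-2\nu}=\oo(n^{-\nu}).
\end{equation}

\noindent
\emph{Step~2. The bias of one recursion.}
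\newline
Fix $\ell\geq1$.
Apply the refinement, with $\xi=0$ and $n=1$, to the samples $y+t\bar Z^{h_{\ell+k}}$, where $t>0$.
Denote the refinement amount by $\eta$, and set
\[
D(t,y)=H(0,y+t\bar Z^{h_{\ell+\eta}})-H(0,y+t\bar Z^{\bar h_\ell}).
\]
Up to null sets, $(1-\alpha)D(t,0)$ equals $1$ on the non-null event $\{\bar Z^{h_{\ell+\eta}}<0<\bar Z^{\bar h_\ell}\}$, equals $-1$ on its image under $(Z^i)\mapsto(-Z^i)$, and vanishes elsewhere.
The density of $(Z^i)_{i\leq1/\bar h_\ell}$ is larger at $z$ than at $-z$ whenever $\sum_iz_i>0$.
Hence $\E[D(t,0)]>0$.

Since $\psi^{\ell,k}_n=n^{\delta/p_\star}\psi^{\ell,k}_1$, the substitution $T=n^{\delta/p_\star}t$ in the $n$th scenario gives
\[
n^\nu\,\E[H^\ell_n-g_\ell(x^\ell_{n-1})]
=\int_{n^{-\delta/p_\star}}^\infty\E\big[D\big(t,n^{-\delta/p_\star}(U-\widetilde\xi^{h_\ell}_{n-1})\big)\big]\frac{p\,\mathrm dt}{t^{p+1}}.
\]
The second argument of $D$ tends to $0$ in probability, and $D(t,\cdot)$ is a.s.~constant near $0$.
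The union bound of Lemma~\ref{lmm:refine}(i) and Gaussian tails give $\E[\sup_y|D(t,y)|]\leq C_\ell(1\wedge t^{p+1})$.
By dominated convergence, the integral tends to $\kappa_\ell=\int_0^\infty\E[D(t,0)]\,pt^{-p-1}\mathrm dt>0$.

By \eqref{eq:drift} and \eqref{eq:dom}, the bounded sequence $z_n=n^\nu\E[x^\ell_n]$ thus satisfies
\[
z_n=(1-a_\ell'\gamma_n)z_{n-1}-\kappa_\ell\gamma_n+\oo(\gamma_n),
\qquad a_\ell'=a_\ell-\frac\nu{\gamma_1}\mathbf 1_{\beta=1}>0.
\]
As $\sum_n\gamma_n=\infty$, it converges to $-\kappa_\ell/a_\ell'$.
\medskip

\noindent
\emph{Step~3. Conclusion.}
\newline
Since $\bar N\lesssim\varepsilon^{-3/\beta}$, we have $\varepsilon\bar N^\nu\to0$.
By \eqref{eq:weak},
\[
\E[\ML]-\xi^0_\star=\sum_{\ell=0}^L\E[x^\ell_{N_\ell}]-\sum_{\ell=0}^{L-1}\E[x^\ell_{N_{\ell+1}}]+\OO(\varepsilon).
\]
Multiply by $\bar N^\nu$.
The terms $\gamma_n$ in \eqref{eq:dom} then contribute $\oo(1)$ in total, by \eqref{eq:sums}.
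The other terms are dominated by $Ch_\ell^\theta$, because $\nu A\leq1$.
We may therefore pass to the limit termwise:
\[
\bar N^\nu\big(\E[\ML]-\xi^0_\star\big)\longrightarrow
c_2^{-\nu}\sum_{\ell\geq1}\frac{\kappa_\ell}{a_\ell'}\big(h_{\ell+1}^{-\nu A}-h_\ell^{-\nu A}\big)>0.
\]
Together with $\varepsilon\bar N^\nu\to0$, this proves the claim.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BFP09}
O.~Bardou, N.~Frikha, and G.~Pag\`es.
Computing VaR and CVaR using stochastic approximation and adaptive unconstrained importance sampling.
\emph{Monte Carlo Methods Appl.}, 15:173--210, 2009.

\bibitem{Bar19}
D.~Barrera, S.~Cr\'epey, B.~Diallo, G.~Fort, E.~Gobet, and U.~Stazhynski.
Stochastic approximation schemes for economic capital and risk margin computations.
\emph{ESAIM Proc. Surveys}, 65:182--218, 2019.

\bibitem{BDM11}
M.~Broadie, Y.~Du, and C.~C. Moallemi.
Efficient risk estimation via nested sequential simulation.
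\emph{Management Sci.}, 57:1172--1194, 2011.

\bibitem{CT97}
Y.~S. Chow and H.~Teicher.
\emph{Probability Theory: Independence, Interchangeability, Martingales}.
Springer, third edition, 1997.

\bibitem{Chu54}
K.~L. Chung.
On a stochastic approximation method.
\emph{Ann. Math. Statist.}, 25:463--483, 1954.

\bibitem{CG21}
M.~Costa and S.~Gadat.
Non asymptotic controls on a recursive superquantile approximation.
\emph{Electron. J. Stat.}, 15, 2021. arXiv:2009.13174.

\bibitem{CFL}
S.~Cr\'epey, N.~Frikha, and A.~Louzi.
A multilevel stochastic approximation algorithm for value-at-risk and expected shortfall estimation.
\emph{Finance Stoch.}, 29:1015--1074, 2025.

\bibitem{CFLP}
S.~Cr\'epey, N.~Frikha, A.~Louzi, and G.~Pag\`es.
Asymptotic error analysis of multilevel stochastic approximations for the value-at-risk and expected shortfall.
arXiv:2311.15333.

\bibitem{CFLS}
S.~Cr\'epey, N.~Frikha, A.~Louzi, and J.~Spence.
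Adaptive multilevel stochastic approximation of the value-at-risk.
Accepted in \emph{Ann. Appl. Probab.} arXiv:2408.06531, version of April 2026.

\bibitem{Fri16}
N.~Frikha.
Multi-level stochastic approximation algorithms.
\emph{Ann. Appl. Probab.}, 26:933--985, 2016.

\bibitem{GP23}
S.~Gadat and F.~Panloup.
Optimal non-asymptotic analysis of the Ruppert--Polyak averaging stochastic algorithm.
\emph{Stochastic Process. Appl.}, 156:312--348, 2023.

\bibitem{Gil08}
M.~B. Giles.
Multilevel Monte Carlo path simulation.
\emph{Oper. Res.}, 56:607--617, 2008.

\bibitem{GH19}
M.~B. Giles and A.-L. Haji-Ali.
Multilevel nested simulation for efficient risk estimation.
\emph{SIAM/ASA J. Uncertain. Quantif.}, 7:497--525, 2019.

\bibitem{HST22}
A.-L. Haji-Ali, J.~Spence, and A.~Teckentrup.
Adaptive multilevel Monte Carlo for probabilities.
\emph{SIAM J. Numer. Anal.}, 60, 2022. arXiv:2107.09148.

\bibitem{JLMQ24}
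L.~Jiang, X.~Li, A.~Milzarek, and J.~Qiu.
A generalized version of Chung's lemma and its applications.
arXiv:2406.05637.

\bibitem{Lan14}
E.~Landau.
Einige Ungleichungen f\"ur zweimal differentiierbare Funktionen.
\emph{Proc. London Math. Soc. (2)}, 13:43--49, 1914.

\bibitem{LLW26}
X.~Li, Q.~Lei, and W.~B. Wu.
Directional bias in quantile SGD and score-inversion inference under dependence.
arXiv:2611.28367.

\bibitem{RU00}
R.~T. Rockafellar and S.~Uryasev.
Optimization of conditional value-at-risk.
\emph{J. Risk}, 2(3):21--41, 2000.

\bibitem{ZHCX25}
Y.~Zhang, D.~Huo, Y.~Chen, and Q.~Xie.
A piecewise Lyapunov analysis of sub-quadratic SGD: applications to robust and quantile regression.
arXiv:2504.08178.

\end{thebibliography}

\end{document}
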